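\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{tr}{Theorem}[section]
\newtheorem{prop}[tr]{Proposition}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\title{When does cross-validation tune a preselected nowcast?\\ Out-of-sample optimality without sure screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nowcasts based on alternative data are often built by discarding the series with small t-statistics and fitting a Ridge regression to the others. Ferrara and Simoni proved that Generalized Cross Validation tunes the Ridge step optimally out of sample when the threshold is given, no relevant series is lost, and the retained model is small. We remove these three conditions by using a block cross-validation that repeats the preselection. The data may be serially dependent and strongly collinear, no regression model is assumed, and the retained series may outnumber the observations. The criterion estimates the prediction error uniformly in the penalty, and it does so at the optimal root-$T$ rate, up to logarithms, when nowcasts are averaged over a window of thresholds. If the series contain Gaussian idiosyncratic noise, it is consistent at every given threshold, and its minimizer is asymptotically as good as the best threshold and penalty chosen with knowledge of the prediction error.
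\end{abstract}

\section{Introduction}

A common way of bringing Google Search Data (GSD) into a nowcast is to keep the series whose t-statistic exceeds a threshold $\lambda$ and to fit a Ridge regression with penalty $\alpha$ to them. Both steps use the same $T$ observations. This raises two questions: (A) can the out-of-sample (OOS) error of the nowcast be estimated from these observations, and (B) can $\lambda$ and $\alpha$ be chosen so as to minimize it?

\citet{FS}, who call the procedure \emph{Ridge after Model Selection}, answer both questions for a given $\lambda$. Their Theorems 3.2 and 3.3 state that Generalized Cross Validation (GCV) approximates the conditional mean squared prediction error and selects an asymptotically optimal $\alpha$. They assume a linear model with a source condition, a preselection that keeps every active variable (sure screening), and an interval of penalties that shrinks to zero. Their bound vanishes only if $o(T)$ variables are retained. In practice, however, $\lambda$ is a fixed normal quantile, so that weak predictors are lost and a fixed share of the irrelevant ones survives. Their application has up to $1{,}776$ series and fewer than sixty quarters.

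This paper treats that situation. GCV is then inconsistent (Proposition \ref{prop:limits}), so we replace it with the block cross-validation of \citet{BCN}, applied to both steps. We make three contributions. First, we show that this criterion estimates the prediction error uniformly in $\alpha$, without a linear model, sparsity, sure screening, a source condition, or a bound on the spectrum of the covariance matrix (Theorem \ref{thr:cv}). Second, under sure screening we obtain a rate that is polynomially faster than that of Ferrara and Simoni (Corollary \ref{cor:ss}). Third, we prove OOS optimality for the \emph{joint} choice of $\lambda$ and $\alpha$ (Theorem \ref{thr:tuning}).

For Ridge regression without preselection, much is known beyond the in-sample optimality of \citet{Li}. \citet{Patil} prove uniform OOS consistency of GCV and of leave-one-out when the dimension is proportional to $T$. \citet{Shinkyu} allows for mild misspecification, \citet{Stark} give rates, and \citet{Atanasov} and \citet{Luo} correct GCV for dependent samples. \citet{Zou24} analyze leave-one-out for non-differentiable convex penalties. None of these estimators is discontinuous in the data, as ours is. On the selection side, \citet{Leeb} studies GCV over a given family of least squares models, and \citet{Tian} estimates the error after model search with fixed regressors by randomizing the response. That preselection biases in-sample criteria, and should be repeated within each fold, is well known \citep{AM,FGH}. To our knowledge, it has not been proved that doing so estimates the error of the full-sample nowcast when the selected set is large and changes from fold to fold.

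General bounds for cross-validation take the stability of the estimator as an input; see \citet{BE}, \citet{Bayle} and \citet{Zou26}, and \citet{Mohri} and \citet{Jiang} for time series. We borrow their variance argument, and our task is to prove stability. The starting point is that Ridge fits on nested sets of variables are orthogonal projections of one vector. The squared jumps of the path $\lambda\mapsto\wh\beta(\lambda,\alpha)$ therefore add up to at most the sample second moment of the response, however many jumps there are. Deleting a block moves every t-statistic by about $T^{-1/2}$, so only the jumps that close to $\lambda$ matter. We control those by integrating over $\lambda$, or by an anti-concentration inequality in the spirit of the one for Gaussian maxima in \citet{CCK}. Averaging as a source of stability also appears, for subsamples, in \citet{Soloff}.

Section \ref{S:method} describes the procedure, Section \ref{S:theory} states the results, and Section \ref{S:concl} concludes. All proofs are in the Appendix.

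\section{Methodology}\label{S:method}

\subsection{The nowcasting problem}

We observe $Z_t=(Y_t,X_t')'$, $t=1,\dots,T$, where $Y_t$ is the target and $X_t=(X_{t,O}',x_{t,g}')'\in\mathbb R^N$. The first $N_1$ coordinates, $X_{t,O}$, are the constant and the official variables. The others are the GSD. We write $y$ for the vector of responses, $X$ for the $T\times N$ design, $x_j$ for its columns, and $\Sigma:=\E[X_tX_t']$. As in \citet{FS}, a coefficient vector $b$ is evaluated on a copy $Z^*$ of $Z_t$ that is independent of the sample:
\[
R(b):=\E[(Y^*-X^{*\prime}b)^2].
\]

\subsection{Step 1: preselection}

Let $B\subset\{1,\dots,T\}$ be a set of deleted dates. For $j>N_1$, let $t_j^B$ be the usual t-statistic of $X_{t,j}$ in the regression of $Y_t$ on $(X_{t,O},X_{t,j})$ over the dates $t\notin B$, with $t_j^B=0$ if it is undefined. Following \citet{BaiNg} and \citet{Barut}, the retained set is
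\[
\wh M^B(\lambda):=\{1,\dots,N_1\}\cup\{j>N_1:\ |t_j^B|>\lambda\},\qquad \lambda\in\mathbb R .
\]
We omit $B$ from the notation when it is empty.

\subsection{Step 2: Ridge regression and the choice of $(\lambda,\alpha)$}

For an index set $M$, let $b_B(M)$ and $F_B(M)$ be the minimizer and the minimum of
\[
Q_B(b):=\frac1T\sum_{t\notin B}(Y_t-X_t'b)^2+\alpha\|b\|_2^2
\]
over vectors supported in $M$. Put $\wh\beta^B(\lambda,\alpha):=b_B(\wh M^B(\lambda))$, so that $\wh\beta(\lambda,\alpha)$ is the Ridge after Model Selection estimator. We also consider the average of these estimators under a probability measure $w$ on thresholds,
\[
\wh\beta^B(w,\alpha):=\int\wh\beta^B(\lambda,\alpha)\,w(d\lambda),
\]
and we identify a single threshold with a point mass.

Fix an integer $h\ge0$ and let $B_t:=\{s\in\{1,\dots,T\}:|s-t|\le h\}$. The conditional prediction error and our criterion are
\[
\rho^2(w,\alpha):=R(\wh\beta(w,\alpha)),\qquad
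CV(w,\alpha):=\frac1T\sum_{t=1}^T\big(Y_t-X_t'\wh\beta^{B_t}(w,\alpha)\big)^2 .
\]
The tuning parameters are chosen by minimizing $CV$. The nowcast is then computed from the whole sample.

\section{Theoretical Properties}\label{S:theory}

\subsection{Out-of-sample evaluation of the criterion}

Let $L:=\log(NT)$ and $H:=(h+1)L$, and fix a constant $K\ge2$. The positive constants $C,c,C_0,c_0$ depend only on $K$ and $N_1$. All statements hold for $T$ larger than a constant of the same kind. Let $\pi(k)$ be the absolute regularity ($\beta$-mixing) coefficient, that is, the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws.

\begin{ass}\label{Ass:1}
(i) $(Z_t)_{t\in\mathbb Z}$ is strictly stationary, $\pi(h+1)\le(NT)^{-40}$, and $H\le T^{1/4}$. (ii) Every coordinate of $Z_t$ satisfies $\E\exp(Z_{t,i}^2/K)\le2$, and $\E(v'X_t)^4\le K(v'\Sigma v)^2$ for all $v\in\mathbb R^N$. (iii) For every $j>N_1$, the second-moment matrix of $(X_{t,O}',X_{t,j},Y_t)'$ has smallest eigenvalue at least $1/K$.
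\end{ass}

For independent data one can take $h=0$. If $\pi(k)\le N^Ke^{-k/K}$, one can take $h$ of order $L$. In both cases $H$ is polylogarithmic in $NT$. Part (iii) involves one Google series at a time, so strong common factors and exact collinearity among these series are allowed. Some of our results use a second assumption.

\begin{ass}\label{Ass:2}
$x_{t,g}=x_t^\circ+\tau\xi_t$, where $\tau\ge1/K$ and the coordinates $\xi_{t,j}$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the process $(Y_t,X_{t,O},x^\circ_t)$.
\end{ass}

One may think of $\xi_t$ as sampling noise in the search volumes. The assumption also holds when the non-constant coordinates of $Z_t$ form a stationary Gaussian process with spectral density bounded below by a multiple of the identity, since a white noise can then be split off.

We consider thresholds in $[\lambda_0,\lambda_1]$ and penalties in $\cI:=[\alpha_0,\alpha_1]$, where $0\le\lambda_0\le\lambda_1\le K\sqrt T$ and $1/T\le\alpha_0\le\alpha_1\le T$. With the constants $C_0,c_0$ of Lemma \ref{lem:event}, set
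\[
\delta:=\frac{C_0H}{\sqrt T},\qquad \wh m:=|\wh M(\lambda_0-\delta)|,\qquad
\wh\theta:=1+\frac{H\wh m}{T\alpha_0}\,\1\{H\wh m>c_0T\lambda_{\min}(\Sigma)\},
\]
and $\Theta:=(\E\wh\theta^6)^{1/6}$. The size of the retained model enters our two theorems only through $\Theta$. If $\Sigma$ is well conditioned and $\wh m\le cT/H$, then $\Theta=1$ for every $\alpha_0$. For arbitrary $\Sigma$, $\Theta=O(H)$ when $\wh m\le KT\alpha_0$. In particular, if $N=O(T)$ and $\alpha_0$ is fixed, then $\Theta=O(H)$ even for $\lambda_0=0$. Define
\[
\cE(w):=\sup_{\alpha\in\cI}|CV(w,\alpha)-\rho^2(w,\alpha)| .
\]

\begin{tr}[Estimation of the prediction error]\label{thr:cv}
Let Assumption \ref{Ass:1} hold.
\begin{itemize}
\item[(i)] $\displaystyle\int_{\lambda_0}^{\lambda_1}\E[\cE(\lambda)^2]\,d\lambda\le \frac{CHL^3\Theta^3}{\sqrt T}$.
\item[(ii)] If $0<\eta\le1$ and $w$ has a density on $[\lambda_0,\infty)$ bounded by $1/\eta$, then $\displaystyle\E[\cE(w)^2]\le\frac{CH^2L^3\Theta^3}{\eta^2T}$.
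\item[(iii)] If Assumption \ref{Ass:2} also holds, then $\displaystyle\E[\cE(\lambda)^2]\le\frac{CHL^6\Theta^4}{\sqrt T}$ for every $\lambda\ge\lambda_0$.
\end{itemize}
\end{tr}

Part (i) gives consistency outside a set of thresholds of vanishing length, and part (iii) removes the exceptional set. The bounds still vanish when $\log N$ and $\wh m/(T\alpha_0)$ grow like small powers of $T$. The rate $T^{-1/2}$ for $\cE(w)$ in part (ii) cannot be improved by any method. Indeed, if $Y_t$ is i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $X_t$, then $\rho^2=\sigma^2+\wh\beta'\Sigma\wh\beta$, so with $\Sigma$ known the problem is that of estimating $\sigma^2$.

The next result specializes to a linear model with sure screening.

\begin{cor}[Sure screening]\label{cor:ss}
Let Assumptions \ref{Ass:1} and \ref{Ass:2} hold, let $\lambda=\lambda_0$, and put $\overline m:=(\E\wh m^3)^{1/3}$. Suppose that $Y_t=\beta_*'X_t+\varepsilon_t$, where, given $X$, the $\varepsilon_t$ are independent and centered with $\E[\exp(\varepsilon_t^2/K)|X]\le2$. Suppose also that $(\beta_*'v)^2\le Kv'\Sigma v$ for all $v$, and that $P(\operatorname{supp}\beta_*\not\subset\wh M(\lambda+1))\le T^{-3/2}$. Then
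\[
\E[\cE(\lambda)^2]\le CHL^7\Theta^5\Big[\frac1T+\frac1{\sqrt T}\Big(\frac{\overline m}{T}+\alpha_1^2\Big)\Big].
\]
\end{cor}

For comparison, \citet[Theorem 3.2]{FS} take $\alpha_0\asymp T^{-1/2+u}$ with $0<u<1/2$ and $\alpha_1\to0$. Apart from failure probabilities, their rate for GCV is
\[
r_T=\alpha_1^{\gamma}+T^{-u}+\frac{|\wh M|}{T}\,T^{(2-\gamma)(1-2u)/2},
\]
where $\gamma\le2$ is the exponent in their source condition. Thus $r_T\ge\alpha_1^2+|\wh M|/T$, and $r_T$ is never of smaller order than $T^{-1/3}$. When $\overline m$ has the order of $|\wh M|$ and $H,\Theta$ are polylogarithmic, the corollary gives the rate $(r_TT^{-1/2})^{1/2}$ up to logarithms. This is smaller than $r_T$ by a power of $T$. The two sets of hypotheses are not nested, since we impose mixing and tail conditions where they impose high-level conditions on the selected design.

\subsection{Out-of-sample evaluation of the selection of $\lambda$ and $\alpha$}

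If $\wh\alpha$ minimizes $CV(w,\cdot)$ over $\cI$, then
\[
\rho^2(w,\wh\alpha)-\min_{\alpha\in\cI}\rho^2(w,\alpha)\le2\cE(w),\qquad |CV(w,\wh\alpha)-\rho^2(w,\wh\alpha)|\le\cE(w).
\]
The preceding bounds therefore give both conclusions of \citet[Theorem 3.3]{FS} for our criterion. We now let the data choose the threshold as well. Let
\[
\cL:=\{\lambda_0+kT^{-1/3}:\ k=0,1,\dots,\lceil(\lambda_1-\lambda_0)T^{1/3}\rceil\}.
\]

\begin{tr}[Joint optimality]\label{thr:tuning}
Let Assumption \ref{Ass:1} hold.
\begin{itemize}
\item[(i)] Let Assumption \ref{Ass:2} hold, and let $(\wh\lambda,\wh\alpha)$ minimize $CV$ over $\cL\times\cI$. Then
\[
\E\Big[\rho^2(\wh\lambda,\wh\alpha)-\inf_{\lambda\in[\lambda_0,\lambda_1],\,\alpha\in\cI}\rho^2(\lambda,\alpha)\Big]_+\le\frac{CH^{1/2}L^{5/2}\Theta^2}{T^{1/12}},
\]
and the same bound holds for $\E|CV(\wh\lambda,\wh\alpha)-\rho^2(\wh\lambda,\wh\alpha)|$.
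\item[(ii)] Let $w_1,\dots,w_n$ be as in Theorem \ref{thr:cv} (ii), and let $(\wh w,\wh\alpha)$ minimize $CV$ over $\{w_1,\dots,w_n\}\times\cI$. Then
\[
\E\Big[\rho^2(\wh w,\wh\alpha)-\min_{k\le n,\,\alpha\in\cI}\rho^2(w_k,\alpha)\Big]\le\frac{CH(nL^3\Theta^3)^{1/2}}{\eta\sqrt T}.
\]
\end{itemize}
\end{tr}

The infimum in part (i) is inside the expectation and is not restricted to the grid. The benchmark is thus a forecaster who sees the sample, knows $R$, and picks the best threshold and penalty. In part (ii), convexity gives $\rho^2(w_k,\alpha)\le\int\rho^2(\lambda,\alpha)w_k(d\lambda)$, so averaging is never worse than drawing the threshold from $w_k$.

\subsection{Limits of the results}

The first example below is a version of the known selection bias, and it shows that the criterion had to be changed. The second shows that the power of $T$ in Theorem \ref{thr:cv} (i) is sharp and that $\cE(\lambda)$ is not small simultaneously for all $\lambda$. In both, the data are i.i.d., $h=0$, the constant is the only official variable, and Assumptions \ref{Ass:1} and \ref{Ass:2} hold.

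\begin{prop}\label{prop:limits}
(i) Let $(Y_t,x_{t,g}')'$ be standard normal, $N/T\to\varkappa\in(0,\infty)$, and $\lambda>0$ be fixed. Let $\widetilde\alpha$ minimize over $\cI=[1,T]$ the GCV criterion of the Ridge regression on $\wh M(\lambda)$. There is a $d>0$ such that, with probability approaching one,
\[
GCV(\widetilde\alpha)\le\rho^2(\lambda,\widetilde\alpha)-d\qquad\text{and}\qquad\rho^2(\lambda,\widetilde\alpha)\ge\min_{\alpha\in\cI}\rho^2(\lambda,\alpha)+d .
\]
(ii) Let $N=2$ and $Y_t=x_{t,g}/2+\varepsilon_t$ with $(x_{t,g},\varepsilon_t)$ standard normal, and let $\cI=\{1\}$. With probability at least $1/2$, the set $\{\lambda\in[0,\sqrt T]:\cE(\lambda)\ge1/16\}$ has length at least $c/\sqrt T$.
\end{prop}

\section{Conclusions}\label{S:concl}

The OOS optimality of Ridge after Model Selection does not depend on the preselection finding the true model. A criterion that repeats the preselection estimates the error of the full-sample nowcast and tunes both parameters, for dependent and collinear data. It costs $T$ fits instead of one. We do not claim that the logarithmic factors, the powers of $\Theta$, or the exponents of $T$ in Theorems \ref{thr:cv} (iii) and \ref{thr:tuning} (i) are sharp. The results are theoretical, and the performance of the criterion on samples as short as those used in nowcasting remains to be studied.

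\appendix
\section{Appendix: Proofs}

Throughout, $\alpha\in[\alpha_0,2\alpha_1]$. Let $\mathcal B$ consist of the empty set and all sets $B_s\cup B_t$. Each of these has at most $4h+2$ elements. Write
\[
\wh\Sigma_B:=\frac1T\sum_{t\notin B}X_tX_t',\qquad \|v\|_B^2:=v'(\wh\Sigma_B+\alpha I)v,\qquad \|v\|_\Sigma^2:=v'\Sigma v .
\]

\subsection{A regular event}

\begin{lem}\label{lem:event}
For suitable $C_0,c_0$ there is an event $\cG$ with $P(\cG^c)\le C(NT)^{-39}$ on which, for all $B\in\mathcal B$:
\begin{itemize}
\item[(a)] $\max_t\|Z_t\|_\infty^2\le CL$, $\|y\|_2^2+\max_j\|x_j\|_2^2\le CT$, and $(x_1,\dots,x_{N_1},x_j,y)$ has full rank for each $j>N_1$;
\item[(b)] $\max_j|t_j^B-t_j|\le\delta$, and hence $\wh M(\lambda+\delta)\subset\wh M^B(\lambda)\subset\wh M(\lambda-\delta)$ for all $\lambda$;
\item[(c)] $\|v\|_\Sigma^2+(H\wh m/T)\|v\|_2^2\le C\wh\theta\|v\|_B^2$ for all $\alpha\ge\alpha_0$ and all $v$ supported in $\wh M(\lambda_0-\delta)$.
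\end{itemize}
\end{lem}

\begin{proof}
Split the dates into their $h+1$ residue classes modulo $h+1$. A class of $n$ observations is within $n\pi(h+1)$ of an i.i.d.\ sample in total variation. We may therefore compute probabilities within each class under independence, at a total cost of $T\pi(h+1)$.

Let $S_j$ be the sample second-moment matrix of $(X_{t,O}',X_{t,j},Y_t)'$. Sub-Gaussian tails bound $\max_t\|Z_t\|_\infty$. Bernstein's inequality in each class shows that all eigenvalues of all $S_j$ lie in $[1/(2K),C]$, except with probability $C(h+1)Ne^{-cT/(h+1)}\le(NT)^{-39}$. This gives (a).

A t-statistic based on $n$ observations equals $\sqrt{n-N_1-1}\,\psi(S_j)$, where $\psi$ is smooth and homogeneous of degree zero on positive definite matrices. Removing the terms $t\in B$ changes $S_j$ by at most $C|B|L/T\le CH/T$. Hence $|t_j^B-t_j|\le CH/\sqrt T$, which is (b).

For (c) we use \citet[Theorem 3.1]{Oliveira}: if $W_1,\dots,W_n\in\mathbb R^d$ are i.i.d.\ with second-moment matrix $\Omega$ and $\E(v'W_1)^4\le K(v'\Omega v)^2$ for all $v$, then with probability at least $1-p$,
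\[
n^{-1}\textstyle\sum_iW_iW_i'\succeq\Big(1-7\sqrt{K(d+2\log(2/p))/n}\Big)\Omega .
\]
Take $d=\lfloor cT/H\rfloor$ and $p=N^{-d}(NT)^{-44}$. Apply the theorem to every set of $\min\{d,N\}$ coordinates and every class with the dates in $B$ removed, so that $n\ge TL/(2H)$. For small $c$ the factor in parentheses is at least $1/2$. After a union bound and a sum over classes, $A:=\wh\Sigma_B-\Sigma/4$ satisfies $v'Av\ge0$ whenever $v$ has at most $d$ nonzero entries.

We pass to all $v$ by Maurey's sampling argument, as in Oliveira's transfer principle. Let $V$ be the mean of $d$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)$ times the $j$-th basis vector with probability $|v_j|/\|v\|_1$. Averaging $V'AV\ge0$ gives
$0\le(1-1/d)v'Av+\|v\|_1^2\max_jA_{jj}/d$. Since $A_{jj}\le C$, for $v$ supported in $\wh M(\lambda_0-\delta)$ we get
\[
\|v\|_\Sigma^2\le4v'\wh\Sigma_Bv+C(H\wh m/T)\|v\|_2^2 .
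\]
If $H\wh m\le c_0T\lambda_{\min}(\Sigma)$ with $c_0$ small, the last term is at most $\|v\|_\Sigma^2/2$. Otherwise use $\|v\|_2^2\le\|v\|_B^2/\alpha_0$. In both cases (c) follows.
\end{proof}

Off $\cG$ we use crude bounds. Let $U:=NT+\|Z^*\|_2^2+\sum_t\|Z_t\|_2^2$, whose $L^p$ norm is at most $C_pNT$ for every $p$. Since $\alpha\ge1/T$, every Ridge fit satisfies $\|b\|_2^2\le\|y\|_2^2\le U$. All squared prediction errors and all values $R(b)$ are then at most $CU^2$, and $\wh\theta\le CU$. By the Cauchy--Schwarz inequality, a variable bounded by $CU^{12}$ contributes $O(T^{-7})$ to an expectation over an event of probability $C(NT)^{-39}$. We call such terms \emph{negligible}.

\subsection{Stability along the selection path}

Up to an additive constant, $Q_B(b)$ is the squared $\|\cdot\|_B$-distance from $b$ to the unrestricted Ridge fit. So $b_B(M)$ is the $\|\cdot\|_B$-orthogonal projection of that fit on the vectors supported in $M$. Consequently $\|b_B(M)\|_B^2\le\|y\|_2^2/T$, and
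\begin{equation}\label{eq:pyth}
\|b_B(M_2)-b_B(M_1)\|_B^2=F_B(M_1)-F_B(M_2)\qquad\text{for }M_1\subset M_2 .
\end{equation}
The function $\Phi(\lambda):=F(\wh M(\lambda))$ is nondecreasing with values in $[0,\|y\|_2^2/T]$. Put
\[
J(\lambda):=\Phi(\lambda+\delta)-\Phi(\lambda-\delta),\qquad
\cJ(w):=\int w\big((\lambda-2\delta,\lambda+2\delta)\big)J(\lambda)\,w(d\lambda).
\]
These quantities depend on $\alpha$. For a point mass, $\cJ(\lambda)=J(\lambda)$. By monotonicity,
\begin{equation}\label{eq:intJ}
\int_{\mathbb R}J(\lambda)\,d\lambda\le2\delta\|y\|_2^2/T\le C\delta\qquad\text{on }\cG .
\end{equation}

\begin{lem}\label{lem:stab}
Let $w$ be a probability measure on $[\lambda_0,\infty)$. On $\cG$ there are numbers $e_t\ge0$ with $\sum_te_t\le CT$ such that, for all $B\in\mathcal B$,
\[
\|\wh\beta^B(w,\alpha)\|_\Sigma^2\le C\wh\theta,\qquad
\|\wh\beta^B(w,\alpha)-\wh\beta(w,\alpha)\|_\Sigma^2\le C\wh\theta\cJ(w)+\frac{C\wh\theta^2}{T}\sum_{t\in B}e_t .
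\]
\end{lem}

\begin{proof}
All vectors below are supported in $\wh M(\lambda_0-\delta)$, so Lemma \ref{lem:event} (c) applies to them. The first bound follows at once. Let $r_t(\lambda):=Y_t-X_t'\wh\beta(\lambda,\alpha)$ and $e_t:=\int(r_t(\lambda)^2+r_t(\lambda-\delta)^2)w(d\lambda)$. Then $\sum_te_t\le2\|y\|_2^2$.

\emph{Deleting dates with the variables held fixed.} Let $M=\wh M(\lambda)$ with $\lambda\ge\lambda_0-\delta$. The gradient of $Q_B$ at $b(M)$, in the coordinates $M$, is $2g$, where $g:=T^{-1}\sum_{t\in B}X_{t,M}r_t(\lambda)$. By Lemma \ref{lem:event} (a), $\|g\|_2^2\le CH\wh m\,T^{-2}\sum_{t\in B}r_t(\lambda)^2$. By part (c),
\begin{equation}\label{eq:del}
\|b(M)-b_B(M)\|_B^2=\sup_{\operatorname{supp}v\subset M}\frac{(g'v_M)^2}{\|v\|_B^2}\le\frac{C\wh\theta}{T}\sum_{t\in B}r_t(\lambda)^2 .
\end{equation}
The left side equals $Q_B(b(M))-F_B(M)=F(M)-F_B(M)-T^{-1}\sum_{t\in B}r_t(\lambda)^2$. Hence $F(M)-F_B(M)$ is nonnegative and obeys the same bound.

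\emph{Changing the variables with the dates held fixed.} For $\lambda\ge\lambda_0$ let $d(\lambda):=b_B(\wh M^B(\lambda))-b_B(\wh M(\lambda))$. Both sets lie between $\wh M(\lambda+\delta)$ and $\wh M(\lambda-\delta)$. So \eqref{eq:pyth} and the previous step give
\[
\|d(\lambda)\|_B^2\le4\big[F_B(\wh M(\lambda+\delta))-F_B(\wh M(\lambda-\delta))\big]\le4J(\lambda)+\frac{C\wh\theta}{T}\sum_{t\in B}r_t(\lambda-\delta)^2 .
\]
Moreover, $d(\lambda)$ is supported in $\wh M(\lambda-\delta)$. It is also $\|\cdot\|_B$-orthogonal to the vectors supported in $\wh M(\lambda+\delta)$, because its two terms have the same projection on that space. Thus $d(\lambda)$ and $d(\widetilde\lambda)$ are orthogonal when $|\lambda-\widetilde\lambda|\ge2\delta$. Bounding each remaining inner product by the mean of the two squared norms yields
\[
\Big\|\int d(\lambda)\,w(d\lambda)\Big\|_B^2\le\int w\big((\lambda-2\delta,\lambda+2\delta)\big)\|d(\lambda)\|_B^2\,w(d\lambda)\le4\cJ(w)+\frac{C\wh\theta}{T}\sum_{t\in B}e_t .
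\]
Add the $w$-average of $b_B(\wh M(\lambda))-b(\wh M(\lambda))$, which is bounded by \eqref{eq:del} and Jensen's inequality, and apply Lemma \ref{lem:event} (c).
\end{proof}

\subsection{From stability to cross-validation}

We first reduce a supremum over $\alpha$ to an integral.

\begin{lem}\label{lem:sup}
Let $f$ be either $CV(w,\cdot)-\rho^2(w,\cdot)$ or a product of two functions of the form $\rho^2(\lambda,\cdot)-\rho^2(\widetilde\lambda,\cdot)$. Then
\[
\sup_{\alpha\in\cI}f(\alpha)^2\le CL^2\int_{\alpha_0}^{2\alpha_1}f(\alpha)^2\frac{d\alpha}{\alpha}+CU^8(NT)^{-40}.
\]
\end{lem}

\begin{proof}
Cover $\cI$ by intervals $[a,2a]$ with $a=2^k\alpha_0\le\alpha_1$. The selected sets do not depend on $\alpha$. On $[a,2a]$, the Neumann series of any Ridge fit around $3a/2$ has $i$-th term of norm at most $3^{-i}\sqrt U$. Truncate it at degree $q=\lceil20L\rceil$. This shows that $f$ is uniformly within $CU^43^{-q}$ of a polynomial $p$ of degree at most $4q$. Expanding $p$ in Legendre polynomials gives Nikolskii's inequality $\sup_{[a,2a]}p^2\le(4q+1)^2a^{-1}\int_a^{2a}p^2$, and the claim follows.
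\end{proof}

Note that $\int_{\alpha_0}^{2\alpha_1}d\alpha/\alpha\le CL$.

\begin{lem}\label{lem:master}
For every probability measure $w$ on $[\lambda_0,\infty)$,
\[
\E[\cE(w)^2]\le CL^2\int_{\alpha_0}^{2\alpha_1}\E[\1_\cG\wh\theta^2\cJ(w)]\frac{d\alpha}{\alpha}+\frac{CL^3\Theta^3(h+1)}{T}.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:sup}, it suffices to show for fixed $\alpha$ that
\[
\E(CV-\rho^2)^2\le C\Psi,\qquad \Psi:=\E[\1_\cG\wh\theta^2\cJ(w)]+\Theta^3(h+1)/T .
\]
Write $\wh\beta$, $\wh\beta^t$, $\wh\beta^{ts}$ for the estimators with $B=\emptyset$, $B_t$, $B_t\cup B_s$. Let $\ell(Z,b):=(Y-X'b)^2$, and let $\E^*$ integrate over $Z^*$ only. By the Cauchy--Schwarz inequality and Assumption \ref{Ass:1} (ii),
\begin{equation}\label{eq:lip}
(R(b)-R(\widetilde b))^2\le\E^*\big(\ell(Z^*,b)-\ell(Z^*,\widetilde b)\big)^2\le C\|b-\widetilde b\|_\Sigma^2\big(1+\|b\|_\Sigma^2+\|\widetilde b\|_\Sigma^2\big).
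\end{equation}
Each date lies in at most $2h+1$ of the blocks $B_t$. So the average of $T^{-1}\sum_{i\in B}e_i$ over $B=B_t$, or over $B=B_t\cup B_s$, is at most $C(h+1)/T$. Lemma \ref{lem:stab} and \eqref{eq:lip} then give
\begin{equation}\label{eq:avg}
\frac1T\sum_t\E\big(R(\wh\beta^t)-R(\wh\beta)\big)^2+\frac1{T^2}\sum_{s,t}\E\big(\ell(Z^*,\wh\beta^t)-\ell(Z^*,\wh\beta^{ts})\big)^2\le C\Psi,
\end{equation}
the contribution of $\cG^c$ being negligible.

Put $\Delta_t:=\ell(Z_t,\wh\beta^t)-R(\wh\beta^t)$ and $\Delta_t^s:=\ell(Z_t,\wh\beta^{ts})-R(\wh\beta^{ts})$. Then
\[
CV-\rho^2=\frac1T\sum_t\Delta_t+\frac1T\sum_t\big(R(\wh\beta^t)-R(\wh\beta)\big),
\]
and \eqref{eq:avg} controls the second average. For the first we adapt the covariance identity used for independent data \citep[see, e.g.,][]{Zou26}.

Let $D_t$ denote the observations outside $B_t$. Separate $Z_t$ from the past and the future parts of $D_t$, and then rejoin these two parts. This shows that the laws of $(Z_t,D_t)$ and $(Z^*,D_t)$ are within $3\pi(h+1)$ in total variation. By a maximal coupling, we may replace $Z_t$ by $Z^*$, with negligible error, in the expectation of any of the functions of $(Z_t,D_t)$ below.

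First, $\E\Delta_t^2\le C\Theta^2$ by Lemma \ref{lem:stab}. The pairs with $|s-t|\le h$ thus contribute at most $C\Theta^2(h+1)/T$ to $\E(T^{-1}\sum_t\Delta_t)^2$.

Now let $|s-t|>h$. Then $\Delta_t^s$, $\wh\beta^s$ and $\wh\beta^{ts}$ are functions of $D_s$. Once $Z_s$ is replaced by $Z^*$, both $\Delta_s$ and $\Delta_s^t$ have mean zero given $D_s$. Hence $\E[\Delta_t^s\Delta_s]$ and $\E[\Delta_t^s\Delta_s^t]$ are negligible, and by symmetry so is $\E[\Delta_t\Delta_s^t]$. Up to negligible terms,
\[
\E[\Delta_t\Delta_s]=\E[(\Delta_t-\Delta_t^s)(\Delta_s-\Delta_s^t)]\le\tfrac12\E(\Delta_t-\Delta_t^s)^2+\tfrac12\E(\Delta_s-\Delta_s^t)^2 .
\]
Finally, $\Delta_t-\Delta_t^s$ is a function of $(Z_t,D_t)$. Replace $Z_t$ by $Z^*$, bound the conditional variance by the second moment, and apply \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:cv} (i)--(ii) and Theorem \ref{thr:tuning} (ii)]
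For (i), integrate Lemma \ref{lem:master} over $\lambda$, and use \eqref{eq:intJ} and $\lambda_1\le K\sqrt T$. For (ii), \eqref{eq:intJ} gives $\cJ(w)\le(4\delta/\eta^2)\int J\le C\delta^2/\eta^2$ on $\cG$. In Theorem \ref{thr:tuning} (ii), the difference in brackets is at most $2\max_k\cE(w_k)$, and $\E\max_k\cE(w_k)\le(\sum_k\E\,\cE(w_k)^2)^{1/2}$.
\end{proof}

\subsection{Statistics close to the threshold}

Assumption \ref{Ass:2} holds in this subsection and the next. Let $u$ be the unit vector along the residual of $y$ on the official variables, or a fixed unit vector if this residual is zero. Let $\Pi$ project on the orthogonal complement of $x_1,\dots,x_{N_1},y$. For $j>N_1$, let $\xi_j\in\mathbb R^T$ be the noise in $x_j$ and $\zeta_j:=u'\xi_j$. Let $\cF_j$ be generated by $\xi_j-\zeta_ju$ and by all the variables in Assumption \ref{Ass:2} other than $\xi_j$. Then $\zeta_j$ is standard normal and independent of $\cF_j$. We intersect $\cG$ with $\{\max_j|\zeta_j|\le C\sqrt L\}$, which preserves Lemma \ref{lem:event}.

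Let $\mathcal A_j\in\cF_j$ be the event that $(x_1,\dots,x_{N_1},y)$ has full rank, $\|y\|_2^2\le CT$, and $0<\|\Pi x_j\|_2^2\le CT$. It contains $\cG$. On $\mathcal A_j$,
\[
t_j=\sqrt{T-N_1-1}\,\frac{u'x_j}{\|\Pi x_j\|_2}=\mu_j+\sigma_j\zeta_j,
\]
where $\mu_j$ and $\sigma_j\ge c$ are $\cF_j$-measurable. Given $\cF_j$, the column $x_j$ is an affine function of $t_j$, and the other t-statistics are fixed. In particular, the numbers $s_j:=|t_j|$ are almost surely positive and distinct on $\cG$. The jumps $f_j:=F(\wh M(s_j))-F(\wh M(s_j)\cup\{j\})$ therefore satisfy
\begin{equation}\label{eq:jumps}
\Phi(\widetilde\lambda)-\Phi(\lambda)=\sum_{j:\,\lambda<s_j\le\widetilde\lambda}f_j\qquad(\lambda\le\widetilde\lambda).
\end{equation}

\begin{lem}\label{lem:anti}
Let $\nu:=L^{-1/2}$, $k\in\{2,4\}$, $\overline s\in[\lambda_0,\infty]$ and $\Gamma>0$. For $j>N_1$ let $G_j\ge0$ be an $\cF_j$-measurable random function that vanishes on $(\overline s,\infty)$. Suppose that, on $\mathcal A_j$, its integral over every interval of length $\nu$ is at most $\Gamma$. Then, with $\cM:=\Phi(\overline s+2\nu)-\Phi(\lambda_0-\delta)$,
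\[
\E\Big[\1_\cG\wh\theta^k\sum_{j:\,s_j>\lambda_0-\delta}f_jG_j(s_j)\Big]\le CL^{5/2}\,\Gamma\Big(\E[\1_\cG\wh\theta^{k+2}\cM]+T^{-7}\Big).
\]
\end{lem}

\begin{proof}
Assumption \ref{Ass:2} gives $\|v\|_\Sigma^2\ge\tau^2\sum_{j>N_1}v_j^2$. By Lemma \ref{lem:event} (c), on $\cG$ every $v$ supported in $\wh M(\lambda_0-\delta)$ satisfies
\begin{equation}\label{eq:omega}
\|v\|_\emptyset^2\ge\omega\sum_{j>N_1}v_j^2,\qquad\omega:=\max\{\alpha,c/\wh\theta\}.
\end{equation}
On $\{s_j>\lambda_0-\delta\}$ we have $\wh m=1+|\wh M(\lambda_0-\delta)\setminus\{j\}|$. On that event, $\wh\theta$ and $\omega$ thus agree with $\cF_j$-measurable variables.

Fix $j$ and condition on $\cF_j$, within $\mathcal A_j$. Let $\varphi$ be the normal density of $t_j$. For a threshold $s$, let $r$ be the residual vector of the Ridge fit on $\wh M(s)\setminus\{j\}$, and write $x_j'r/T=p_s(t_j)$. Since $r$ is $\cF_j$-measurable, $p_s$ is an affine function with $\cF_j$-measurable coefficients. By the partitioned inverse formula, adding $j$ to this fit gives it the coefficient $p_s(t_j)/\kappa$ and lowers $F$ by $p_s(t_j)^2/\kappa$, where
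\[
\kappa:=\min\{\|v\|_\emptyset^2:\ \operatorname{supp}v\subset\wh M(s)\cup\{j\},\ v_j=1\}\le\alpha+\|x_j\|_2^2/T .
\]
Together with \eqref{eq:omega}, this has two consequences:
\begin{align}
f_j&\le p_{s_j}(t_j)^2/\omega&&\text{on }\cG\cap\{s_j>\lambda_0-\delta\},\label{eq:up}\\
p_s(t_j)^2&\le(\alpha+\|x_j\|_2^2/T)^2\,\wh\beta_j(s,\alpha)^2&&\text{whenever }s<s_j.\label{eq:down}
\end{align}

Cut $(\max\{\lambda_0-\delta,0\},\infty)$ into consecutive intervals $I_0,I_1,\dots$ of length $\nu$, open on the left, and let $s\in I_n$. Because $p_s$ is affine, $p_s(s)^2\le C\nu^{-1}\int_{I_{n+1}}p_s(z)^2dz$. If $|s-\mu_j|\le C\sigma_j\sqrt L$, then $\varphi(s)\le C\varphi(z)$ for all $z\in I_{n+1}$, because $\sigma_j\ge c$ and $|z-s|\le2L^{-1/2}$. Hence
\[
\int_{I_n}p_s(s)^2G_j(s)\varphi(s)\1\{|s-\mu_j|\le C\sigma_j\sqrt L\}\,ds\le\frac{C\Gamma}{\nu}\int_{I_{n+1}}\sup_{s\in I_n}p_s(z)^2\,\varphi(z)\,dz .
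\]
The same argument applies to negative values of $t_j$. Only intervals with left endpoint below $\overline s$ contribute, and for these $z\le\overline s+2\nu$. Use \eqref{eq:up} on the left and \eqref{eq:down} on the right, and sum over $n$ and $j$. The expectation in the lemma is then at most
\begin{equation}\label{eq:shift}
\frac{C\Gamma}{\nu}\,\E\Big[\frac{\wh\theta^k}{\omega}\sum_{j:\,\lambda_0-\delta<s_j\le\overline s+2\nu}\big(\alpha+\|x_j\|_2^2/T\big)^2\sup_{\lambda_0-\delta<s<s_j}\wh\beta_j(s,\alpha)^2\Big].
\end{equation}
The variable in brackets is at most $CU^9$, so the contribution of $\cG^c$ to this expectation is negligible.

On $\cG$ we use the Rademacher--Menshov argument. For the indices in \eqref{eq:shift}, $\wh\beta_j(s,\alpha)$ is the $j$-th coordinate of $\wh\beta(s,\alpha)-\wh\beta(\overline s+2\nu,\alpha)$. As $s$ decreases to $\lambda_0-\delta$, this difference runs through partial sums of at most $N$ vectors. By \eqref{eq:pyth}, these vectors are $\|\cdot\|_\emptyset$-orthogonal and their squared norms add up to $\cM$. Every partial sum is a sum of dyadic blocks, at most one from each of $CL$ levels. Its squared $j$-th coordinate is thus at most $CL$ times the sum of the squared $j$-th coordinates of all blocks. At each level, the sum over blocks and over $j>N_1$ is at most $\cM/\omega$, by \eqref{eq:omega}. So the suprema in \eqref{eq:shift} add up to at most $CL^2\cM/\omega$. Since $(\alpha+C)^2/\omega^2\le C\wh\theta^2$, the lemma follows.
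\end{proof}

\subsection{Proofs of the results that use Assumption \ref{Ass:2}}

\begin{proof}[Proof of Theorem \ref{thr:cv} (iii)]
Apply Lemma \ref{lem:anti} with $k=2$, $G_j=\1_{(\lambda-\delta,\lambda+\delta]}$, $\overline s=\lambda+\delta$ and $\Gamma=2\delta$. By \eqref{eq:jumps},
\begin{equation}\label{eq:EJ}
\E[\1_\cG\wh\theta^2J(\lambda)]\le CL^{5/2}\delta\big(\E[\1_\cG\wh\theta^4\cM]+T^{-7}\big).
\end{equation}
Since $\cM\le C$ on $\cG$, Lemma \ref{lem:master} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ss}]
Let $\Pi_M$ project on the columns of $X$ in $M$. Given $X$, a net argument shows that $\|\Pi_M\varepsilon\|_2^2\le C(|M|+x)$ with probability at least $1-e^{-x}$. Take $x=3|M|L$ and a union bound over $M$. Outside an event of probability $2T^{-3/2}$, we then have $\|\Pi_M\varepsilon\|_2^2\le C|M|L$ for all $M$, and also $\operatorname{supp}\beta_*\subset\wh M(\lambda+1)$. By H\"older's inequality, the excluded event contributes at most $C\Theta^4T^{-1/2}$ to $\E[\1_\cG\wh\theta^4\cM]$ in \eqref{eq:EJ}.

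On the rest of $\cG$, let $M=\wh M(\lambda-\delta)$. Since $\delta+2\nu\le1$, we have $\Phi(\lambda+\delta+2\nu)\le Q(\beta_*)$, and so
\[
\cM\le Q(\beta_*)-F(M)=\sup_{\operatorname{supp}v\subset M}\frac{(v'X'\varepsilon/T-\alpha v'\beta_*)^2}{\|v\|_\emptyset^2}\le\frac{2\|\Pi_M\varepsilon\|_2^2}{T}+C\wh\theta\alpha^2\le\frac{C\wh mL}{T}+C\wh\theta\alpha_1^2 .
\]
Here we used $(v'\beta_*)^2\le K\|v\|_\Sigma^2$ and Lemma \ref{lem:event} (c). As $\E[\wh\theta^4\wh m]\le\Theta^4\overline m$, the result follows from \eqref{eq:EJ} and Lemma \ref{lem:master}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:tuning} (i)]
Put $\eta:=T^{-1/3}$, so that $\eta\le\nu$ and $|\cL|\le CT^{5/6}$.

\emph{The error on the grid.} Apply Lemma \ref{lem:anti} with $k=2$, $\overline s=\infty$ and $G_j=\sum_{\lambda\in\cL}\1_{(\lambda-\delta,\lambda+\delta]}$. We may take $\Gamma=2\delta(\nu/\eta+1)\le4\delta\nu/\eta$. This gives $\sum_{\lambda\in\cL}\E[\1_\cG\wh\theta^2J(\lambda)]\le CL^2\Theta^4\delta/\eta$. Summing Lemma \ref{lem:master} over $\cL$,
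\begin{equation}\label{eq:grid}
\E\max_{\lambda\in\cL}\cE(\lambda)^2\le CHL^5\Theta^4T^{-1/6}.
\end{equation}
This proves the second assertion.

\emph{Thresholds between grid points.} We may assume $\lambda_1>\lambda_0$. For $\lambda\in[\lambda_0,\lambda_1]$, choose grid points $\lambda_-\le\lambda\le\lambda_+=\lambda_-+\eta$. We show that the path cannot move much on both sides of $\lambda$. Let
\[
G_j(s):=F(\wh M(s+\eta)\setminus\{j\})-F(\wh M(s)\setminus\{j\}),\qquad\mathcal P:=\sum_{j:\,s_j>\lambda_0-\delta}f_jG_j(s_j).
\]
The function $G_j$ is nonnegative and $\cF_j$-measurable. By monotonicity, $\int_{\mathbb R}G_j\le\eta\|y\|_2^2/T$. Lemma \ref{lem:anti} with $k=4$ and $\overline s=\infty$ gives $\E[\1_\cG\wh\theta^4\mathcal P]\le CL^{5/2}\Theta^6\eta$.

If $\lambda_-<s_j\le\lambda$, then $G_j(s_j)=\Phi(s_j+\eta)-\Phi(s_j)\ge\Phi(\lambda_+)-\Phi(\lambda)$. By \eqref{eq:jumps}, on $\cG$ and for all $\lambda$ simultaneously,
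\[
\big(\Phi(\lambda)-\Phi(\lambda_-)\big)\big(\Phi(\lambda_+)-\Phi(\lambda)\big)\le\mathcal P .
\]
Let $d_\pm(\lambda,\alpha):=\rho^2(\lambda,\alpha)-\rho^2(\lambda_\pm,\alpha)$. By \eqref{eq:lip}, \eqref{eq:pyth} and Lemma \ref{lem:event} (c), $d_\pm^2\le C\wh\theta^2|\Phi(\lambda)-\Phi(\lambda_\pm)|$ on $\cG$. Hence $(d_-d_+)^2\le C\wh\theta^4\mathcal P$ on $\cG$, and the right side does not depend on $\lambda$.

Let $D$ be the supremum of $\min\{|d_-|,|d_+|\}$ over $[\lambda_0,\lambda_1]\times\cI$. Then $D^4\le\sup_{\lambda,\alpha}(d_-d_+)^2$. Applying Lemma \ref{lem:sup} to $d_-d_+$ for each $\lambda$, and noting that $\cG^c$ contributes a negligible term, we obtain
\[
\E D^4\le CL^{11/2}\Theta^6T^{-1/3}.
\]
Finally, $\rho^2(\wh\lambda,\wh\alpha)-\inf_{\lambda,\alpha}\rho^2(\lambda,\alpha)\le2\max_{\lambda\in\cL}\cE(\lambda)+D$. The last display and \eqref{eq:grid} complete the proof.
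\end{proof}

\subsection{Proof of Proposition \ref{prop:limits}}

(i) Let $M=\wh M(\lambda)$, $g=X_M'y/T$ and $S=X_M'X_M/T$. By definition,
\[
GCV(\alpha)=\frac{\|y-X\wh\beta(\lambda,\alpha)\|_2^2/T}{\big(1-\operatorname{tr}[S(S+\alpha I)^{-1}]/T\big)^2}.
\]
Given $y$, the Google columns are i.i.d., $x_j'y/\|y\|_2$ is standard normal, and $t_j-x_j'y/\|y\|_2=o_p(1)$. Let $\zeta$ be standard normal with density $\phi$. Chebyshev's inequality gives, in probability,
\[
\|g\|_2^2\to\varkappa\,\E[\zeta^2\1\{|\zeta|>\lambda\}],\qquad \operatorname{tr}(S)/T\to\varkappa P(|\zeta|>\lambda).
\]
The first limit exceeds the second by $2\varkappa\lambda\phi(\lambda)$. With probability approaching one, $\|X\|_{op}^2/T$ is bounded by a constant depending on $\varkappa$. The numerator of $GCV$ is then $\|y\|_2^2/T-2\|g\|_2^2/\alpha+O(\alpha^{-2})$, and the trace in the denominator is at most $\operatorname{tr}(S)/\alpha$. For large fixed $\alpha$ we get
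\[
GCV(\alpha)\le1-4\varkappa\lambda\phi(\lambda)/\alpha+O(\alpha^{-2})+o_p(1).
\]
So $GCV(\widetilde\alpha)\le1-d_1$ for some $d_1>0$, with probability approaching one. The numerator of $GCV(\widetilde\alpha)$ obeys the same bound, while $\|y\|_2^2/T\to1$. Therefore $\|X\wh\beta(\lambda,\widetilde\alpha)\|_2/\sqrt T$ is bounded away from zero, and hence so is $\|\wh\beta(\lambda,\widetilde\alpha)\|_2$. Both claims follow from $\rho^2=1+\|\wh\beta\|_2^2$ and $\|\wh\beta(\lambda,T)\|_2^2\le\|y\|_2^2/T^2\to0$.

(ii) The only t-statistic satisfies $t_2/\sqrt T\to1/2$ in probability. The function $\rho^2(\cdot,1)$ takes one value below $|t_2|$ and another above it, and these converge to $17/16$ and $5/4$. Expanding the function $\psi$ in the proof of Lemma \ref{lem:event} gives
\[
\sqrt T\,(|t_2|-|t_2^{\{s\}}|)=q(Z_s)+o_p(1),
\]
where $q$ is a non-constant polynomial. In particular, $q(Z_s)$ has no atoms.

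For $0<v\le a/\sqrt T$, the $s$-th terms of $CV(|t_2|-v,1)$ and $CV(|t_2|+v,1)$ coincide unless $\big||t_2|-|t_2^{\{s\}}|\big|\le a/\sqrt T$. Each term takes one of two values, both with bounded second moment. By the Cauchy--Schwarz inequality and exchangeability,
\[
\limsup_{T\to\infty}\E\sup_{0<v\le a/\sqrt T}\big|CV(|t_2|-v,1)-CV(|t_2|+v,1)\big|\le CP(|q(Z_1)|\le a)^{1/2}.
\]
Choose $a$ small. With probability at least $1/2$, the values of $CV-\rho^2$ at $|t_2|-v$ and $|t_2|+v$ then differ by at least $1/8$ for all such $v$, and both points lie in $[0,\sqrt T]$. At one of the two points, $\cE\ge1/16$. \qed

\end{document}
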